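# Near-Minimax Rates for Differentially Private Linear Regression with Data Linked by Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-to-one record linkage, replacing a single record can change many links. Lin, Paquette and Kolaczyk (2023) construct private regression estimators for linked data by assuming that this change is at most $M$, and the privacy term in their error bounds grows as $M^2$. We study how much of this cost is unavoidable for an analyst who holds both files. Our model has $n$ correctly linked individuals, Gaussian noise of constant variance, and independent, centered, bounded, well-conditioned covariates in $\mathbb R^d$. The privacy budget satisfies $d/n\le\epsilon\le1$ and $0<\delta\le\epsilon$.

When records are linked by rank within blocks of size at most $m$, so that $M$ has order $m$, we prove that the minimax squared error is

$$
\min\Big\{1,\ \frac{d^2}{n\epsilon},\ \frac{d^2}{n}\sqrt{(1+q)(1+mq)}\Big\},\qquad q=\frac{d}{n\epsilon^2},
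$$

up to logarithmic factors in $n$ and $1/\delta$. Linkage can therefore raise the cost of privacy even when it makes no errors, and the correct dependence on $m$ is a square root. We also attain $d^2/(n\epsilon)$, up to logarithms, for every linkage by a unique minimum-cost assignment, with no stability assumption. The upper bounds are statistical, and we do not give efficient implementations.

## Media Summary

Two files about the same people can sometimes be joined by sorting each file and pairing the rows. If one record moves, many pairs change. A private analysis must hide this change, even when the files at hand are paired perfectly. For a linear regression model, we determine approximately how much accuracy this costs. The loss can be substantial, but it can be far smaller than earlier guarantees suggest.

## 1. Introduction

Record linkage joins files that describe the same individuals but share no unique identifier. A standard way to make the links one-to-one, going back to Jaro (1989), is to score all pairs and solve an assignment problem. Each link may then depend on every record. This matters for differential privacy (DP), which limits the influence of any one record on a published result.

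Lin et al. (2023) initiated the study of private linear regression after linkage. Their Assumption (A2) bounds by $M$ the effect of one individual on the matching probability matrix, and both of their algorithms add noise on a scale linear in $M$. For correct links and constant noise variance, their bounds become $(d^2/n)(1+M^2q)$ up to logarithms, where $q=d/(n\epsilon^2)$. The lower bound available for comparison is $(d^2/n)(1+q)$, which does not involve linkage (Cai et al., 2021). These results leave open whether unstable links have any intrinsic cost.

A toy example shows the instability. Suppose that two offices register the same people in the same order, each with its own serial numbers. The first file has serial numbers $1,2,3,4$ and covariates $1,-1,-1,1$. The second has responses $1,-1,-1,1$, in order, so the fitted slope is $1$. Changing serial number $1$ to $5$ changes all four links, and the slope becomes $0$.

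We call this *order-based linkage*. For correct links, constant noise variance, and the centered random design and parameter ranges of Section 2, we prove three results.

1. **A lower bound.** For order-based linkage in blocks of size at most $m$, no private estimator beats the rate displayed in the abstract by more than a logarithmic factor. With large blocks the effective sample size falls from $n$ to about $n\epsilon$, however large $n$ is.
2. **A matching upper bound.** That rate is attainable up to logarithms. The estimator responsible for the $\sqrt m$ dependence deliberately gives weight to false links.
3. **Bounds for every assignment linkage.** Whatever the cost function, the error $d^2/(n\epsilon)$ is attainable without (A2). With (A2), the factor $M^2$ can be replaced by $M$. Both statements are up to logarithms.

Our analyst sees the linking variables, whereas the secondary analyst of Lin et al. does not. The lower bound applies to both analysts. The upper bounds use the extra access.

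Section 2 gives the model and related work. Section 3 describes the algorithms, and Section 4 states the theorems. Section 5 compares the rates, and Section 6 discusses limitations. The proofs are in the appendix.

## 2. Preliminaries

### 2.1 Linear Regression with Record Linkage

A dataset $D$ consists of two unordered files of $n$ records each. A record in file A holds a quasi-identifier and a vector $x\in\mathbb R^d$ with $\|x\|\le1$. A record in file B holds a quasi-identifier and a response $y\in\mathbb R$. The quasi-identifiers of the two files form the *configuration* $\Phi$.

A public cost function assigns a value in $\mathbb R\cup\{+\infty\}$ to each pair of quasi-identifiers. We call $\Phi$ *linkable* if the minimum total cost of a perfect matching is finite and attained uniquely. The minimizer is the set of links $\mathcal L(\Phi)$. Uniqueness forces the quasi-identifiers within each file to be distinct. A *linkage family* $\mathcal F$ is a nonempty public set of linkable configurations.

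In our model, $\Phi\in\mathcal F$ is nonrandom and its links are correct. We number the records so that link $i$ joins $x_i$ to $y_i$, and assume

$$
y_i=x_i^\top\beta+\eta_i ,
$$

where the $\eta_i$ are independent $N(0,\sigma^2)$ variables, independent of the design $X$. We number the assumptions to correspond to those of Lin et al.

- **(A1)** The $x_i$ are independent, with $\mathbb Ex_i=0$ and $\|x_i\|\le1$. Their laws may depend on $i$ and $\Phi$.
- **(A3)** $\|\beta\|\le1$.
- **(A4)** The eigenvalues of $\Sigma=\mathbb E X^\top X$ lie in $[n/(Ld),\,Ln/d]$.

These three assumptions are always in force. Let $\operatorname{dist}(D,D')$ be the larger of the numbers of records that must be replaced in the two files to turn $D$ into $D'$. Define $\operatorname{dist}(\Phi,\Phi')$ likewise. The next assumption is used only where stated.

- **(A2)** For some $M\ge1$ and all $\Phi,\Phi'\in\mathcal F$, we have $|\mathcal L(\Phi)\,\triangle\,\mathcal L(\Phi')|\le M\operatorname{dist}(\Phi,\Phi')$.

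This is the counterpart of the condition $\|Q-Q'\|_1\le M$ of Lin et al. Their privacy proof lists the responses so that neighboring datasets differ in one entry. In that listing, correct linkage makes the matching probability matrix $Q$ a permutation matrix, and $\|Q-Q'\|_1$ counts the links gained and lost. In particular, correct linkage does not make $M$ zero.

#### 2.1.1 Order-Based Linkage with Blocking

Let each quasi-identifier consist of a block label and a real key. The cost of a pair is the squared difference of the keys if the labels agree, and $+\infty$ otherwise.

Let $\mathcal F_m$ contain the configurations in which every block has the same number of records, at most $m$, in the two files, with distinct keys in each file. By the rearrangement inequality, $\mathcal L(\Phi)$ joins records of equal rank within each block.

Two configurations at distance $r$ differ in at most $4r$ blocks, so $\mathcal F_m$ satisfies (A2) with $M=8m$. The toy example shows that this order is correct. When $m=1$, the label is a unique identifier.

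### 2.2 Differential Privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if

$$
\mathbb P(\mathcal M(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in E)+\delta
$$

for all events $E$ and all datasets with $\operatorname{dist}(D,D')\le1$, linkable or not. Algorithms for files with numbered rows are covered by first shuffling the rows. If $\delta\le\epsilon$, then $1-e^{-\epsilon}+\delta\le2\epsilon$, and hence

$$
|\mathbb P(\mathcal M(D)\in E)-\mathbb P(\mathcal M(D')\in E)|\le2\epsilon\operatorname{dist}(D,D').\tag{1}
$$

Put $\omega^2=8\ln(3/\delta)/\epsilon^2$. Adding independent $N(0,\Delta^2\omega^2)$ noise to the coordinates of a statistic with $\ell_2$-sensitivity $\Delta$ is $(\epsilon/2,\delta/2)$-DP for $\epsilon\le1$. Privacy budgets add under composition (Dwork and Roth, 2014).

The minimax risk is

$$
R(\mathcal F)=\inf_{\hat\beta}\ \sup\ \mathbb E\|\hat\beta-\beta\|^2 .
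$$

The infimum is over $(\epsilon,\delta)$-DP estimators. The supremum is over $\Phi\in\mathcal F$ and all models satisfying (A1), (A3) and (A4). Throughout, we assume

$$
\sigma\ge1,\qquad L\ge4,\qquad d/n\le\epsilon\le1,\qquad 0<\delta\le\epsilon,\tag{2}
$$

with $\sigma$ and $L$ known. We write

$$
q=\frac d{n\epsilon^2},\qquad \psi_m=\sqrt{(1+q)(1+mq)},\qquad p=10\ln(2n).
$$

The symbol $\lesssim$ hides constants that depend only on $L$.

### 2.3 Related Work

Lin et al. (2023), the closest work, privatize the estimator of Lahiri and Larsen (2005). They allow fixed designs and general linkage errors, and their algorithms are efficient. Hu, Sanyal and Schölkopf (2024) bound the privacy loss caused by general preprocessing in terms of its sensitivity. Both papers analyze particular pipelines. We know of no earlier minimax lower bound that isolates the instability of correct links.

Without linkage, privacy is asymptotically free for many regular estimators (Smith, 2011), and Cai et al. (2021) give the regression rate. When one user owns $m$ observations out of a fixed total, the privacy term typically grows by a factor $m$ (Levy et al., 2021). Our factor $\psi_m$ is the geometric mean of the record-level factor $1+q$ and the corresponding user-level factor $1+mq$.

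Several recent papers treat neighboring problems. Auddy et al. (2026) study regression across two servers whose rows are already aligned. Hu, Nguyen and Rahimian (2026) release the matching itself under metric privacy. Andersson et al. (2026) study continual counting when neighboring streams differ by an edit.

The tools we borrow are credited where they are used.

## 3. Differentially Private Algorithms

Our algorithms perturb sufficient statistics, as does the second algorithm of Lin et al. The Gram matrix does not depend on the links. We release $\hat G=X^\top X+U$, where $U$ is symmetric with independent $N(0,4\omega^2)$ entries on and above the diagonal. Given a private estimate $\hat S$ of $\Sigma\beta$, we output

$$
\hat\beta\in\arg\min_{\|b\|\le1}\|\hat Gb-\hat S\|.\tag{3}
$$

It remains to construct $\hat S$.

### 3.1 Lag-Smoothed Sufficient Statistics Perturbation

For a unit vector $o$, put

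$$
u_i=\frac{\sqrt d\,\langle o,x_i\rangle}{ep},\qquad v_i=\frac{y_i}{2e\sigma p},\qquad \kappa=\frac{2e^2\sigma p^2}{\sqrt d},
$$

so that $\kappa u_iv_j=\langle o,x_i\rangle y_j$. Each of the following two versions specifies a statistic $T_o$, a class of *$o$-regular* datasets, and a noise scale $B$.

**Version (a), for $\mathcal F_m$.** Index each block by rank, and extend its sequences $u,v$ by zero to $\mathbb Z$. Set

$$
w=\Big\lceil\sqrt{\tfrac{mq}{1+q}}\Big\rceil,\qquad K(l)=\Big(1-\frac{|l|}w\Big)_+,\qquad T_o(D)=\sum_{\text{blocks}}\sum_{i,j}K(j-i)u_iv_j .
$$

Note that $1\le w\le m$. A dataset is $o$-regular if $\Phi\in\mathcal F_m$ and, in every block and for all finite integer intervals $I,J$,

$$
\Big|\sum_{i\in I}u_i\Big|\le\sqrt{|I|},\qquad \Big|\sum_{i\in I}v_i\Big|\le\sqrt{|I|},\tag{4}
$$

$$
\Big|\sum_{i\in I}\sum_{l\in J\setminus\{0\}}u_iv_{i+l}\Big|\le\sqrt{|I||J|}.\tag{5}
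$$

The noise scale is $B=300\big(\sqrt w+\log_2(2m)\sqrt{m/w}\big)$.

The false links in $T_o$ have mean zero. They inflate the variance by a factor of about $w$, but they reduce the effect of sliding a block by one position to about $\sqrt{m/w}$.

**Version (b), for any family satisfying (A2).** Delete the same number of records, at most $2r$, from each file. If the remainder is linkable, record its set of false links $(i,j)$, $i\ne j$. Let $\mathcal A_r(\Phi)$ be the collection of sets obtained in this way, so that $|\mathcal A_r(\Phi)|\le(n+1)^{4r}$.

Set $T_o(D)=\sum_iu_iv_i$ and $B=4+2\sqrt M$. A dataset is $o$-regular if $\Phi\in\mathcal F$, all $|u_i|,|v_i|\le1$, and

$$
\Big|\sum_{(i,j)\in\mu}u_iv_j\Big|\le\sqrt{r|\mu|}\qquad\text{for all }r\ge1,\ \mu\in\mathcal A_r(\Phi).\tag{6}
$$

> **Algorithm 1.**
> 1. Draw a uniformly random orthonormal basis $o_1,\dots,o_d$.
> 2. For each $t$, compute $\bar T_t(D)=\inf\{T_{o_t}(D')+B\operatorname{dist}(D,D'):D'\text{ is }o_t\text{-regular}\}$.
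> 3. Set $\hat S=\kappa\sum_t(\bar T_t(D)+\zeta_t)o_t$, with independent $\zeta_t\sim N(0,dB^2\omega^2)$.
> 4. Output (3).

Step 2 is McShane's Lipschitz extension. Such extensions were introduced to privacy by Blocki et al. (2013) and Kasiviswanathan et al. (2013). The random rotation is used as in Levy et al. (2021). We take all spaces, costs and families to be Borel, so the infima are universally measurable.

### 3.2 An Exponential Mechanism for Any Assignment Linkage

Let $S(D)=\sum_ix_iy_i$. Call $D$ *typical* if $\Phi\in\mathcal F$, all $|y_i|\le2\sigma p$, and

$$
\Big\|\sum_{(i,j)\in\mu}x_iy_j\Big\|\le7\sigma p\sqrt{L(r+d)n/d}\qquad\text{for all }r\ge1,\ \mu\in\mathcal A_r(\Phi).\tag{7}
$$

Fix a maximal $\sigma$-separated subset $\mathcal N$ of $\{S(D'):D'\text{ typical}\}$. It does not depend on the data, and $|\mathcal N|\le(4pn+1)^d$ by comparison of volumes.

> **Algorithm 2.**
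> 1. For $s\in\mathcal N$, let $\operatorname{score}(s)=\min\{\operatorname{dist}(D,D'):D'\text{ typical},\ \|S(D')-s\|\le\sigma\}$.
> 2. Draw $\hat S=s$ with probability proportional to $\exp(-\epsilon\operatorname{score}(s)/4)$.
> 3. Output (3).

This is the exponential mechanism of McSherry and Talwar (2007), with a score of the kind used by Asi and Duchi (2020) and Hopkins et al. (2023). It works here because a few replacements can produce only a limited number of different assignments, even though each may change every link.

## 4. Theoretical Results

### 4.1 Privacy Guarantees

**Theorem 4.1.** *Under (2), Algorithm 1(a) for $\mathcal F_m$, Algorithm 1(b) for a family satisfying (A2), and Algorithm 2 for any linkage family are $(\epsilon,\delta)$-DP on all datasets.*

### 4.2 Finite-Sample Error Bounds

**Theorem 4.2.** *Assume (2), (A1), (A3), (A4) and correct links.*

*(i) For $\Phi\in\mathcal F_m$, Algorithm 1(a) satisfies*

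$$
\mathbb E\|\hat\beta-\beta\|^2\lesssim p^6\ln(3/\delta)\,\frac{\sigma^2d^2}n\,\psi_m .
$$

*(ii) For $\Phi$ in a family satisfying (A2), Algorithm 1(b) satisfies*

$$
\mathbb E\|\hat\beta-\beta\|^2\lesssim p^4\ln(3/\delta)\,\frac{\sigma^2d^2}n\,(1+Mq).
$$

*(iii) For $\Phi$ in any linkage family, Algorithm 2 satisfies*

$$
\mathbb E\|\hat\beta-\beta\|^2\lesssim p^4\ln(3/\delta)\,\frac{\sigma^2d^2}{n\epsilon}.
$$

**Remark 4.1.** Part (iii) fails for fixed designs. Take $d=1$ and one block, and give the record with key $z$ the covariate $(-1)^z$. The files with keys $1,\dots,n$ and $2,\dots,n+1$ are neighbors, and their sorted covariates have opposite signs. File B therefore has the same law under the first with $\beta=1$ as under the second with $\beta=-1$. By (1), every private estimator has worst-case risk at least $1/4$ when $\epsilon\le1/4$.

### 4.3 Minimax Lower Bound

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, under (2) and for every $m\ge1$,*

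$$
R(\mathcal F_m)\ge c\min\Big\{1,\ \frac{\sigma^2d^2}{n\epsilon\log_2^2(2/\epsilon)},\ \frac{\sigma^2d^2}n\,\psi_m\Big\}.
$$

*This remains true if $\delta=0$, and if the supremum is restricted to keys in $\{1,\dots,3n\}$.*

In the hard instances, file A has consecutive serial numbers apart from a few gaps. The proof removes the sign of a coefficient in three steps. First, a private estimator cannot notice when the gaps are filled, and filling them misaligns the files along a random path. Second, privacy lets us spread the remaining correlation over $w$ lags at a cost of order $\sqrt w$, although a shift by $w$ takes $w$ replacements. Third, the resulting correlation is too weak to detect privately.

The random path is a variant of the construction of Häggström and Mossel (1998), which refines that of Benjamini et al. (1998). Arias-Castro et al. (2008) used such paths to prove lower bounds for signal detection.

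**Corollary 4.4.** *Under (2), up to powers of $\ln(2n)$ and $\ln(3/\delta)$,*

$$
R(\mathcal F_m)\asymp\min\Big\{1,\ \frac{\sigma^2d^2}{n\epsilon},\ \frac{\sigma^2d^2}n\psi_m\Big\},\qquad \sup_{\mathcal F}R(\mathcal F)\asymp\min\Big\{1,\frac{\sigma^2d^2}{n\epsilon}\Big\}.
$$

*The supremum is over all cost functions and linkage families. Its order is attained by $\mathcal F_m$ whenever $m\ge n/d$.*

The theorems also locate the point at which instability begins to matter. If $M\le n\epsilon^2/d$, privacy costs only logarithmic factors for every family satisfying (A2). The bounds of Lin et al. require $M^2\lesssim n\epsilon^2/d$ for the same conclusion. Conversely, suppose that $M\ge8$, $Mq\to\infty$, $\epsilon\to0$ and $\sigma^2d^2/n\to0$. Then $\mathcal F_{\lfloor M/8\rfloor}$ satisfies (A2), and its minimax risk divided by $\sigma^2d^2/n$ diverges.

**Remark 4.2.** One simple model of false links needs no new argument. Suppose that each response is replaced by an independent copy of itself with known probability $1-\gamma<1$, independently across individuals. Divide $\hat S$ by $\gamma$. Theorems 4.2 and 4.3 then hold with $\sigma^2/\gamma^2$ in place of $\sigma^2$. Indeed, the upper bounds use only independence across individuals, the marginal laws of $x_i$ and $y_i$, and the mean of $S(D)$, which becomes $\gamma\Sigma\beta$. In the lower bound, the function $h$ is multiplied by $\gamma$, so $\theta\le2\gamma^2\rho^2$.

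## 5. Numerical Illustration

The table evaluates the rates for $d=\sigma=1$ and $\epsilon=n^{-1/4}$. It omits constants and logarithms, caps each bound at $1$, and involves no simulation.

| Block size $m$ | $1$ | $n^{1/2}$ | $n^{3/4}$ | $n$ |
|---|---|---|---|---|
| Upper bound of Lin et al. | $n^{-1}$ | $n^{-1/2}$ | $1$ | $1$ |
| Minimax rate (Corollary 4.4) | $n^{-1}$ | $n^{-1}$ | $n^{-7/8}$ | $n^{-3/4}$ |
| Rate without linkage | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

For large blocks, the minimax rate is polynomially separated from both earlier benchmarks.

## 6. Discussion

In our model, unstable links have a privacy cost even when all of them are correct. We have determined this cost, up to logarithms, for order-based linkage and for the worst assignment linkage.

The results have limits. The upper bounds require centered random covariates and access to the quasi-identifiers, and they do not cover a general matching probability matrix. Both algorithms optimize over datasets, and we do not know how to run them in polynomial time. The lower bound is a worst case over keys and designs. For $d>1$, its design has a separate slope in each of $d$ strata.

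Between the extremes, the worst dependence on $M$ over all families satisfying (A2) remains open. Our lower bound grows as $\sqrt M$ and our upper bound as $M$, until each reaches the cap $\sigma^2d^2/(n\epsilon)$.

## Appendix A. Proofs

### A.1 Lemmas

**Lemma A.1.** *In version (a), any two $o$-regular datasets satisfy $|T_o(D)-T_o(D')|\le B\operatorname{dist}(D,D')$.*

*Proof.* Fix a block label. Let $r$ be the number of records with this label that belong to exactly one of $D,D'$. Over all labels, these numbers sum to at most $4\operatorname{dist}(D,D')$.

Let $(u,v)$ and $(u',v')$ be the sorted sequences of the block, possibly empty, and write $T(u,v)=\sum K(j-i)u_iv_j$. It suffices to prove, for $r\ge1$, that

$$
|T(u,v)-T(u',v')|\le r\big(\sqrt w+73\log_2(2m)\sqrt{m/w}\big).\tag{8}
$$

Sort the union of the two versions of the file A block by key, breaking ties arbitrarily. Let $\tilde u$ list its values, with zeros for the records absent from $D$. Let $\tilde u'$ do the same for $D'$. Define $\tilde v,\tilde v'$ from file B in the same way.

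*Step 1: changing the values.* Inserting zeros preserves (4). Moreover, $wK(j-i)$ counts the intervals of $w$ integers that contain both $i$ and $j$. Thus $|\sum_jK(j-i)\tilde v_j|\le\sqrt w$ for every $i$, and likewise for $\tilde u'$. Since $\|\tilde u-\tilde u'\|_1+\|\tilde v-\tilde v'\|_1\le r$, bilinearity gives

$$
|T(\tilde u,\tilde v)-T(\tilde u',\tilde v')|\le r\sqrt w .\tag{9}
$$

*Step 2: inserting the zeros.* Let the block have length $k\le m$ in $D$. If $k=0$, all terms in (10) below vanish. Otherwise, let $a(i)$ and $c(j)$ be the positions of $u_i$ in $\tilde u$ and of $v_j$ in $\tilde v$. Extend $c$ to $\mathbb Z$ with unit increments. Both maps are strictly increasing, and together they skip at most $r$ positions.

Put $\xi(i,l)=u_iv_{i+l}\mathbf 1\{l\ne0\}$ and

$$
f(i,l)=\big[K(c(i+l)-a(i))-K(l)\big]\mathbf 1\{1\le i\le k\}.
$$

Then

$$
T(\tilde u,\tilde v)-T(u,v)=\langle f,\xi\rangle+\sum_if(i,0)u_iv_i .\tag{10}
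$$

We have $|c(i+l)-a(i)-l|\le r$. Hence $|f|\le\min(1,r/w)$, and $f(i,l)=0$ unless $|l|<w+r$. It follows that $\sum_l|f(i,l)|\le4r$ for each $i$, and $\|f\|_1\le4rm$. We claim that

$$
V_1:=\sum_{i,l}|f(i+1,l)-f(i,l)|\le10r,\qquad V_2:=\sum_{i,l}|f(i,l+1)-f(i,l)|\le\frac{9rm}w .
$$

In $V_1$, the indices $i=0$ and $i=k$ contribute at most $8r$. For $1\le i<k$ and $j=i+l$, the summand is at most

$$
\begin{aligned}
&|K(c(j+1)-a(i+1))-K(c(j+1)-a(i)-1)|\\
&\qquad+|K(c(j+1)-1-a(i))-K(c(j)-a(i))| .
\end{aligned}
$$

Now use $\|K(\cdot+z)-K\|_1\le2|z|$ and the injectivity of $a$ and $c$. The first term sums over $j$ to at most $2(a(i+1)-a(i)-1)$. The second sums over $i$ to at most $2(c(j+1)-c(j)-1)$. Together they contribute at most $2r$.

For $V_2$, fix $i$ and write $t_l=c(i+l)-a(i)$ and $K'(z)=K(z+1)-K(z)$. Then

$$
f(i,l+1)-f(i,l)=[K(t_{l+1})-K(t_l+1)]+[K'(t_l)-K'(l)].
$$

The first bracket has absolute sum at most $r/w$. The jumps of $K'$ have total size $4/w$, and each lies between $l$ and $t_l$ for at most $2r$ values of $l$. The second bracket therefore has absolute sum at most $8r/w$. Summing over $i$ proves the claim.

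*Step 3: the off-diagonal term.* We use a dyadic decomposition, in the spirit of Ajtai et al. (1984). Let $f_{P,Q}$ be the average of $f$ on the cells of the $P\times Q$ grid. By (5), any finitely supported $F$ that is constant on these cells satisfies $|\langle F,\xi\rangle|\le\|F\|_1/\sqrt{PQ}$. Comparing adjacent cells gives

$$
\|f_{P,Q}-f_{2P,Q}\|_1\le PV_1,\qquad\|f_{P,Q}-f_{P,2Q}\|_1\le QV_2 .
$$

Thus doubling $P$ changes $\langle f_{P,Q},\xi\rangle$ by at most $V_1\sqrt{P/Q}$, and doubling $Q$ changes it by at most $V_2\sqrt{Q/P}$.

Choose powers of two $\alpha\in[m/w,2m/w)$ and $w_*\in[w,2w)$. Starting from $(1,1)$, double $P$ until it equals $\alpha$. Then double $Q$ and $P$ alternately until $(P,Q)=(\alpha w_*,w_*)$.

We have $P/Q\le\alpha/2$ before each doubling of $P$, and $P/Q=\alpha$ before each doubling of $Q$. Each of the at most $\log_2(8m^2)$ steps therefore costs at most $10r\sqrt{m/w}$. The final average contributes at most $\|f\|_1/(w\sqrt\alpha)\le4r\sqrt{m/w}$. Hence

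$$
|\langle f,\xi\rangle|\le34\log_2(2m)\,r\sqrt{m/w}.\tag{11}
$$

*Step 4: the diagonal term.* Compare the last sum in (10) with its counterpart for $D'$. A link shared by $D$ and $D'$ contributes equally to both, since its weight depends only on positions in the merged lists. Links of $D$ that contain a record absent from $D'$ contribute at most $r$.

Split the links of $D$ with both records in $D'$ into maximal runs of consecutive indices on which $a$ and $c$ have unit increments. Each break between runs is caused by a different inserted or deleted record, so there are at most $r+1$ runs. On a run, $f(i,0)$ is constant, and the records are consecutive in $D'$ with a constant lag.

If this lag is zero, the links are shared. Otherwise, (5) *for $D'$* bounds $|\sum u_iv_i|$ over the run by the square root of its length. By Cauchy–Schwarz, these runs contribute at most

$$
\min(1,r/w)\sqrt{(r+1)m}\le r\sqrt{2m/w}.
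$$

By symmetry, the two diagonal sums differ by at most $2r+2r\sqrt{2m/w}\le5r\sqrt{m/w}$. Combining this with (9), and with (11) for both datasets, gives (8). ∎

**Lemma A.2.** *Let $r=\operatorname{dist}(D,D')$. If both datasets are $o$-regular in version (b), then $|T_o(D)-T_o(D')|\le Br$. If both are typical, then*

$$
\|S(D)-S(D')\|\le8\sigma pr+14\sigma p\sqrt{L(r+d)n/d}.
$$

*Proof.* Assume $r\ge1$. At most $2r$ links of $D'$ contain a record absent from $D$. The other links form the unique optimal matching of the records they cover, since any competitor could be substituted into $\mathcal L(\Phi')$. These records are obtained from $D$ by at most $2r$ deletions in each file. So those of these links that are not links of $D$ form a set $\mu\in\mathcal A_r(\Phi)$. Under (A2), $|\mu|\le Mr$.

The same holds with $D$ and $D'$ exchanged. Shared links cancel. We bound the at most $4r$ exceptional links individually, and the two remaining sums by (6) or (7). ∎

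**Lemma A.3.** *In either version of Algorithm 1, with probability at least $1-1/n$, a dataset from the model is $o_t$-regular for every $t$. If $d^2\le n$, it is typical with probability at least $1-1/n$.*

*Proof.* Let $o$ be uniform on the sphere, and let $\|\cdot\|_p$ be the $L^p$ norm over both $o$ and the data. A standard Gaussian vector is $o$ times an independent length whose $L^p$ norm is at least $\sqrt d$. This gives $\|\langle o,x_i\rangle\|_p\le\sqrt{p/d}$. Also $\|y_i\|_p\le2\sigma\sqrt p$. Hence $\|u_i\|_p,\|v_i\|_p\le1/(e\sqrt p)$.

For $p>2$, martingale differences satisfy $\|\sum Z_i\|_p^2\le(p-1)\sum\|Z_i\|_p^2$ (Rio, 2009). Reveal $o$ first and then the individuals in order. The sums in (4) then have norm at most $\sqrt{|I|}/e$.

Split the sum in (5) according to the sign of $l$. The two parts have the forms

$$
\sum_jv_j\sum_{i<j}a_{ij}u_i,\qquad\sum_iu_i\sum_{j<i}a_{ij}v_j,
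$$

with $a_{ij}\in\{0,1\}$. Both are martingales, and in each difference the two factors are independent. Applying Rio's inequality twice bounds the norm of each part by $\sqrt{|I||J|}/e^2$.

By Markov's inequality, each condition in (4) and (5) fails with probability at most $e^{-p}=(2n)^{-10}$. In a block of length $k$, it suffices to check $I\subseteq[1,k]$ and $J\subseteq(-k,k)$. This leaves at most $6dn^4\le6n^5$ conditions in total, which proves the claim for version (a).

Next fix a unit vector $a$ and a set $\mu\in\mathcal A_r(\Phi)$. As a graph on individuals, $\mu$ consists of paths and cycles without loops. It therefore splits into three classes, in each of which no individual occurs twice. Given the covariates used in a class, the responses used in it are independent, centered and sub-Gaussian with variance proxy $1+\sigma^2\le2\sigma^2$. A tail bound for each class and Cauchy–Schwarz give

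$$
\mathbb P\Big(\Big|\sum_\mu\langle a,x_i\rangle y_j\Big|^2>12\sigma^2z\sum_\mu\langle a,x_i\rangle^2\Big)\le6e^{-z}.\tag{12}
$$

For version (b), condition on the basis and take $a=o_t$ and $z=rp$. When all $|u_i|\le1$, the complement of the event in (12) implies (6). The total failure probability is at most

$$
d\Big(2ne^{-p}+6\sum_{r\ge1}(n+1)^{4r}e^{-rp}\Big)\le\frac1n .
$$

For typicality, take a $1/2$-net of the unit sphere with at most $5^d$ points. For each net point, $Z=\sum_i\langle a,x_i\rangle^2$ is a sum of independent $[0,1]$-valued variables, so $\mathbb Ee^Z\le e^{2Ln/d}$. Outside an event of probability $e^{-p}$, all net points satisfy

$$
Z\le2Ln/d+2d+p\le pLn/d,
$$

where the second inequality uses $d^2\le n$.

Apply (12) with $z=(r+d)p$ to every net point, every $r$ and every $\mu$. Passing from the net to the sphere costs a factor $2$, which gives (7). Finally, $\mathbb P(|y_i|>2\sigma p)\le2e^{-p^2}$. These failure probabilities sum to less than $1/n$. ∎

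**Lemma A.4.** *Let $b,J\ge1$ be integers, and put $\ell=\lceil b/J\rceil$, $\Lambda=1+\lfloor\log_2J\rfloor$ and $G=5\ell\Lambda^2$. There is a random nondecreasing map $g:\{1,\dots,b\}\to\{0,\dots,J-1\}$ such that, for all $i$ and all integers $z_1,\dots,z_b$,*

$$
\sum_{j>i}\mathbb P\big(g(j)=z_j\mid g(1),\dots,g(i)\big)\le G .
$$

*Proof.* Let $U_{l,k}$ be independent and uniform on $(0,1)$. For $0\le a<J$, define

$$
\Gamma(a)=\Big\lfloor\frac1\Lambda\sum_{a'=0}^{a-1}\sum_{l=0}^{\Lambda-1}U_{l,\lfloor a'/2^l\rfloor}\Big\rfloor,\qquad g(i)=\Gamma\big(\lfloor(i-1)/\ell\rfloor\big).
$$

Then $\Gamma$ is nondecreasing and $0\le\Gamma(a)\le a$.

If $a<a+t<J$, the range $\{a,\dots,a+t-1\}$ contains a dyadic interval of length $2^l>t/4$. The variable $U_{l,k}$ of that interval does not affect $\Gamma(0),\dots,\Gamma(a)$. It enters the sum defining $\Gamma(a+t)$ with coefficient $2^l/\Lambda$. Conditioning on all the other variables gives

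$$
\mathbb P\big(\Gamma(a+t)=z\mid\Gamma(0),\dots,\Gamma(a)\big)\le4\Lambda/t .
$$

The sum in the lemma is therefore at most $\ell(1+4\Lambda\sum_{t<J}1/t)\le5\ell\Lambda^2$. ∎

For the last lemma, let $P_0$ be a law under which $(s_z)_{z\in\mathbb Z}$ are independent fair signs and $y_1,\dots,y_b$ are i.i.d. and independent of the signs. Let $h$ satisfy $|h|\le1$, $\mathbb E_0h(y_1)=0$ and $\mathbb E_0h(y_1)^2=\theta$. With $g$ from Lemma A.4, define the densities

$$
f_a=\mathbb E_g\prod_{i=1}^b\big(1+s_{i+g(i)+a}\,h(y_i)\big),\qquad F_v=\frac1v\sum_{a=0}^{v-1}f_a .
$$

Let $\tau$ be the shift $(s_z)\mapsto(s_{z+1})$, leaving the responses fixed. It preserves $P_0$, and $f_a\circ\tau=f_{a+1}$.

**Lemma A.5.** *Suppose that $\theta G\le1/2$.*

*(i) For every $v\ge1$, we have $\mathbb E_0(F_v-1)^2\le2\theta b/v$.*

*(ii) If $\varphi$ is bounded and $|\varphi\circ\tau-\varphi|\le\lambda$, then for every $w\ge1$,*

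$$
|\mathbb E_0[\varphi\,(f_0-F_w)]|\le\lambda\sqrt{2\theta b(w-1)} .
$$

*Proof.* (i) Take independent copies $g,g'$ and independent uniform $a,a'\in\{0,\dots,v-1\}$. Put $Z_i=\mathbf 1\{g(i)+a=g'(i)+a'\}$.

Expand the two products in $F_v^2$ over subsets of indices. A term has nonzero mean only if both products use the same subset and the maps $i\mapsto i+g(i)+a$ and $i\mapsto i+g'(i)+a'$ send it to the same set. Both maps are strictly increasing, so they must agree on that subset. Hence

$$
\mathbb E_0F_v^2=\mathbb E\prod_i(1+\theta Z_i)=1+\sum_{k\ge1}\theta^k\sum_{i_1<\dots<i_k}\mathbb E[Z_{i_1}\cdots Z_{i_k}].
$$

We now argue as in Khas'minskii's lemma. Condition on $a,a',g'$, and apply Lemma A.4 to sum over $i_k,i_{k-1},\dots,i_2$ in turn. The inner sum is then at most $G^{k-1}\sum_i\mathbb EZ_i$. Since $a$ is uniform, $\mathbb EZ_i\le1/v$. Summing the geometric series proves (i).

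(ii) Put $W=w^{-1}\sum_{v=1}^{w-1}v(F_v-1)$. Since $v(F_v-F_v\circ\tau)=f_0-f_v$, we have

$$
f_0-F_w=W-W\circ\tau .
$$

By (i) and the triangle inequality in $L^2$, $\mathbb E_0|W|\le\sqrt{2\theta b(w-1)}$. Invariance of $P_0$ gives

$$
\mathbb E_0[\varphi\,(W-W\circ\tau)]=\mathbb E_0[(\varphi\circ\tau-\varphi)\,(W\circ\tau)],
$$

and (ii) follows. ∎

### A.2 Proofs

**Proof of Theorem 4.1.** The Gram matrix has Frobenius sensitivity at most $2$, so $\hat G$ is $(\epsilon/2,\delta/2)$-DP.

Regular datasets exist, because all covariates and responses may be zero, and $T_o$ is bounded on them. So $\bar T_t$ is finite, and it has sensitivity at most $B$ by the triangle inequality. For every basis, the vector $(\bar T_t)_t$ has $\ell_2$-sensitivity at most $\sqrt d\,B$. Thus $\hat S$ is $(\epsilon/2,\delta/2)$-DP in Algorithm 1.

In Algorithm 2, the score has sensitivity at most $1$, so $\hat S$ is $(\epsilon/2,0)$-DP. Composition completes the proof. ∎

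**Proof of Theorem 4.2.** By (3), $\|\hat G(\hat\beta-\beta)\|\le2\|\hat G\beta-\hat S\|$. Since $\|\beta\|,\|\hat\beta\|\le1$, Assumption (A4) gives

$$
\|\hat\beta-\beta\|\le\frac{Ld}n\big(2\|\hat S-\Sigma\beta\|+4\|\hat G-\Sigma\|\big).\tag{13}
$$

Independence gives $\mathbb E\|X^\top X-\Sigma\|_F^2\le n$. Also $\mathbb E\|U\|^2\lesssim d\omega^2$ (Vershynin, 2018, Corollary 4.4.8). The Gram matrix therefore contributes $\lesssim(d^2/n)(1+q)\ln(3/\delta)$ to the risk. This is within all three bounds, because $1+q\le\min\{\psi_m,\,1+Mq,\,2/\epsilon\}$.

Events of probability $O(1/n)$ contribute $O(1/n)$, since the loss is at most $4$. It remains to bound $\hat S-\Sigma\beta$ outside such events.

(i) By Lemmas A.1 and A.3, with probability at least $1-1/n$ we have $\bar T_t(D)=T_{o_t}(D)$ for all $t$. On that event,

$$
\hat S=S_w+\kappa\sum_t\zeta_to_t,\qquad S_w=\sum_{\text{blocks}}\sum_{i,j}K(j-i)x_iy_j .
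$$

Split $S_w-\Sigma\beta$ into the centered terms with $i=j$, the terms with $i<j$, and the terms with $i>j$. Within each group, the terms are orthogonal in $L^2$. Since $\mathbb Ey_j^2\le2\sigma^2$, we get $\mathbb E\|S_w-\Sigma\beta\|^2\lesssim\sigma^2nw$.

The noise has second moment

$$
\kappa^2d^2B^2\omega^2\lesssim p^6\ln(3/\delta)\,\sigma^2nq\,(w+m/w).
$$

Our choice of $w$ gives $(1+q)w+qm/w\le3\psi_m$. Now apply (13).

(ii) Repeat this argument with Lemma A.2 in place of Lemma A.1. Here $\mathbb E\|S(D)-\Sigma\beta\|^2\le2\sigma^2n$, and the noise has second moment $\lesssim p^4\ln(3/\delta)\,\sigma^2nqM$.

(iii) The claim is trivial if $d^2>n\epsilon$, so assume $d^2\le n\epsilon$. By Lemma A.3, $D$ is typical with probability at least $1-1/n$. In that case some point of $\mathcal N$ has score zero. With conditional probability at least $1-1/n$, the score of $\hat S$ is then at most

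$$
r_0=\frac4\epsilon\ln(n|\mathcal N|)\lesssim\frac{dp}\epsilon .
$$

On this event, Lemma A.2 gives

$$
\|\hat S-S(D)\|^2\lesssim\sigma^2p^2\big(r_0^2+(r_0+d)n/d\big)\lesssim\sigma^2p^4n/\epsilon .
$$

Combine this with $\mathbb E\|S(D)-\Sigma\beta\|^2\le2\sigma^2n$ and (13). ∎

**Proof of Theorem 4.3.** We bound a Bayes risk one coordinate at a time, as in Assouad's method. For its use with couplings under privacy, see Acharya et al. (2021).

*Parameters.* Put

$$
b=\min\{m,\lfloor n/d\rfloor\},\qquad N=\big\lfloor\lfloor n/d\rfloor/b\big\rfloor,\qquad\nu=Nb,
$$

so that $n/(4d)\le\nu\le n/d$. Define

$$
\bar q=\frac1{\nu\epsilon^2},\qquad\bar\psi=\sqrt{(1+\bar q)(1+b\bar q)},\qquad w=\Big\lceil\sqrt{\tfrac{b\bar q}{1+\bar q}}\Big\rceil,\qquad J=\Big\lceil\frac1{16\epsilon N}\Big\rceil,\qquad H=\Big\lceil\frac1\epsilon\Big\rceil,
$$

and

$$
\rho^2=\min\Big\{\frac1{d\sigma^2},\ \frac{\bar\psi}{12800\,\nu},\ \frac1{400\,\epsilon\nu\log_2^2(2/\epsilon)}\Big\}.\tag{14}
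$$

We have $J\le1/\epsilon$. Since $\epsilon\nu\ge1/4$, we also have $\lceil b/J\rceil\le16\epsilon\nu+1\le20\epsilon\nu$. The constant in Lemma A.4 therefore satisfies

$$
G\le100\,\epsilon\nu\log_2^2(2/\epsilon).\tag{15}
$$

*The prior.* Draw $\beta$ uniformly from $\{\pm\sigma\rho\}^d$. For each coordinate $t$, create a stratum of $N$ blocks of size $b$. Independently in each block, draw a map $g$ from Lemma A.4, an offset $k$ uniform on $\{1,\dots,H\}$, and fair signs $(s_z)_{z\in\mathbb Z}$.

Individual $i$ of the block has key $k+i+g(i)$ in file A and key $i$ in file B. Its covariate is $s_{i+g(i)}\mathbf e_t$, where $\mathbf e_t$ is the $t$-th standard basis vector. The remaining $n-d\nu$ individuals have covariate zero and form singleton blocks. Responses follow the linear model.

Given the keys, the links are correct and (A1) holds. Assumption (A3) follows from (14), and (A4) holds because $\Sigma=\nu I_d$. All keys are integers between $1$ and $3n$.

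Fix a private estimator and a coordinate $t$. Condition on all data outside stratum $t$, which are independent of $\beta_t$ and of that stratum. Let $\pi(D)=\mathbb P(\hat\beta_t>0\mid D)$. For each value of $\beta_t$, we show that $\mathbb E\pi(D)$ is within $1/4$ of a number that does not depend on $\beta_t$.

*Step 1: filling the gaps.* Form $D^\circ$ by replacing file A, in each block of the stratum, with

$$
\{(k+z,\ s_z\mathbf e_t):1\le z\le b\}.\tag{16}
$$

This replaces at most $J-1$ records in each block. By (1),

$$
|\pi(D)-\pi(D^\circ)|\le2\epsilon N(J-1)\le1/8 .\tag{17}
$$

Let $\varphi\in[0,1]$ be the average of $\pi(D^\circ)$ over the offsets. It is a function of the $\nu$ signs in (16) and the $\nu$ responses of the stratum. Changing one of these arguments changes $\varphi$ by at most $2\epsilon$.

Applying $\tau$ in one block changes $\varphi$ by at most $3\epsilon$. Indeed, the file (16) with offset $k$ and shifted signs differs in one record from the file with offset $k-1$ and the original signs. This pairs all but one of the $H$ terms in the two averages, so they differ by at most $2\epsilon+1/H$.

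Under $P_0$, let the responses have the mixture law $\frac12N(\sigma\rho,\sigma^2)+\frac12N(-\sigma\rho,\sigma^2)$. This law does not depend on the sign of $\beta_t$. For $s=\pm1$, the density of $N(s\beta_t,\sigma^2)$ with respect to it is $1+s\,h(y)$, where

$$
h(y)=\tanh(\beta_ty/\sigma^2),\qquad \mathbb E_0h=0,\qquad\theta=\mathbb E_0h^2\le\rho^2(1+\rho^2)\le2\rho^2 .
$$

Thus, given $\beta_t$, the signs and responses of a block have density $f_0$. By (14) and (15), $\theta G\le1/2$, so Lemma A.5 applies.

Write $\mathbb E_F$ for expectation when the $N$ blocks are independent with density $F$, and $\mathbb E_0$ when they are independent with law $P_0$. Then $\mathbb E\pi(D^\circ)=\mathbb E_{f_0}\varphi$.

*Step 2: spreading the correlation.* Replace $f_0$ by $F_w$ one block at a time. Integrating out the other blocks preserves the bound $3\epsilon$ on the effect of $\tau$. Lemma A.5(ii) therefore gives

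$$
|\mathbb E_{f_0}\varphi-\mathbb E_{F_w}\varphi|\le3\epsilon N\sqrt{2\theta b(w-1)}=\sqrt{\frac{18\,\theta\nu(w-1)}{b\bar q}} .\tag{18}
$$

*Step 3: removing the correlation.* By Lemma A.5(i), the Kullback–Leibler divergence of the product law with density $F_w$ from $P_0^{\otimes N}$ satisfies

$$
\mathrm{KL}\le N\,\mathbb E_0(F_w-1)^2\le2\theta\nu/w .
$$

Under $P_0^{\otimes N}$, the $2\nu$ arguments of $\varphi$ are independent. By Hoeffding's lemma and the bounded differences inequality, $\varphi$ is sub-Gaussian with variance proxy

$$
V=\min\{1/4,\ 2\nu\epsilon^2\}\le3/(1+\bar q).
$$

A change of measure moves the mean of such a variable by at most $\sqrt{2V\,\mathrm{KL}}$ (Boucheron et al., 2013, Lemma 4.18). Hence

$$
|\mathbb E_{F_w}\varphi-\mathbb E_0\varphi|\le\sqrt{\frac{12\,\theta\nu}{(1+\bar q)w}} .\tag{19}
$$

*Conclusion.* The choice of $w$ gives

$$
(1+\bar q)w\ge\max\big\{1+\bar q,\ \sqrt{b\bar q(1+\bar q)}\big\}\ge\bar\psi/\sqrt2 .
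$$

If $w=1$, the right side of (18) is zero. If $w\ge2$, then $b\bar q>1$, and

$$
\frac{w-1}{b\bar q}\le\frac1{\sqrt{b\bar q(1+\bar q)}}\le\frac{\sqrt2}{\bar\psi}.
$$

So (18) and (19) sum to at most $10\sqrt{\theta\nu/\bar\psi}$, which is at most $1/8$ by (14). Together with (17), this gives $|\mathbb E\pi(D)-\mathbb E_0\varphi|\le1/4$ for both signs of $\beta_t$.

The number $\mathbb E_0\varphi$ is the same for both signs. The test $\mathbf 1\{\hat\beta_t>0\}$ therefore errs with probability at least $1/4$ under the prior, and each error costs at least $\sigma^2\rho^2$. Summing over $t$ gives

$$
R(\mathcal F_m)\ge d\sigma^2\rho^2/4 .
$$

If $b=m$, then $\bar\psi\ge\psi_m$, because $\bar q\ge q$. Otherwise $b=\nu$, and $\bar\psi\ge\sqrt{b\bar q}=1/\epsilon$. Substituting these bounds and $1/\nu\ge d/n$ into (14) proves the theorem. ∎

**Proof of Corollary 4.4.** The upper bounds follow from Theorem 4.2(i), Theorem 4.2(iii) and the estimator $\hat\beta=0$. The lower bounds follow from Theorem 4.3, since $\log_2(2/\epsilon)\le\log_2(2n)$. If $m\ge n/d$, then $\psi_m\ge\sqrt{mq}\ge1/\epsilon$. ∎
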